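\documentclass[11pt]{article}
\usepackage[margin=1.15in]{geometry}
\usepackage{amsmath,amssymb}

\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{^{\top}}
\newcommand{\pend}{\hfill$\blacksquare$\par\medskip}
\newcommand{\head}[1]{\par\medskip\noindent\textbf{#1}\ }
\newcommand{\Arem}{A_{\mathrm{rem}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{One contamination site versus two:\\ depth bounds for the breakdown point\\ of the regression depth median}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The regression depth median of Rousseeuw and Hubert (1999) is a standard robust alternative to least squares. For $n$ points in general position in $\R^p$ with maximum depth $k^*$, Zuo (2020) states that exactly $s=k^*-p+1$ added points are needed to break it down. His upper bound is argued by placing all contaminating points at one site. How close can such contamination come to the breakdown point, and what does the maximum depth really determine?

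This article shows that one site can miss the breakdown point by a factor of order $p$, the largest order possible in large samples. It also constructs distributions with positive densities whose large samples have breakdown points $O(p^{-1/2})$, yet withstand an added fraction $1/5-O(p^{-1/2})$, or a replaced fraction $1/8-O(p^{-1/2})$, at any single site. In contrast, $2s$ points at two sites break down the median at every sample in general position. Among constants independent of $p$, the factor $2$ is optimal for addition at two sites, and for addition at any number of remote sites. For unrestricted contamination, the constants in the lower bounds $s$ (addition) and $s/2$ (replacement) are optimal in the same sense. The best constant in the unrestricted upper bound is left open.

\medskip\noindent\textbf{Key words and phrases:} finite-sample breakdown point, regression depth, deepest regression, point-mass contamination, hyperplane arrangement.

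\medskip\noindent\textbf{Running title:} One contamination site versus two.
\end{abstract}

\section{Introduction}

Rousseeuw and Hubert (1999) (RH99) ranked regression fits by their depth and proposed the deepest fit as a median for regression. Its limiting breakdown point is $1/3$ when contamination is added to a regression-symmetric population with a positive density; see Van Aelst and Rousseeuw (2000) and Van Aelst, Rousseeuw, Hubert and Struyf (2002) (VRHS02).

Without symmetry, the known guarantees come from the maximum depth $k^*$. Amenta, Bern, Eppstein and Teng (2000) (ABET00) and Mizera (2002) (M02) proved that
\begin{equation}\label{center}
k^*\ge \lceil n/(p+1)\rceil \qquad\text{for any $n$ points in $\R^p$.}
\end{equation}
Lower bounds for the breakdown point in terms of depth are given in RH99, VRHS02 and M02.

The converse direction was taken up by Zuo (2020) (Z20). Put $s=k^*-p+1$. Proposition 3.2 of Z20 states that, for data in general position, the addition breakdown point (ABP) equals $s/(n+s)$ and the replacement breakdown point (RBP) is at most $s/n$. The argument for the upper bounds puts $s$ points at a single site and sends the site to infinity.

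This is a natural contamination to try. Point masses play a central part in maximum-bias theory (Martin, Yohai and Zamar, 1989) and in numerical comparisons of robust estimators (Riani, Atkinson and Perrotta, 2014). They also underlie the breakdown results for the halfspace median of Donoho and Gasko (1992) (DG92) and Liu, Zuo and Wang (2017).

We determine how far this approach can be taken. All samples below are in general position.
\begin{itemize}
\item[(i)] \emph{One site gives no bound of the form $cs$ with an absolute constant $c$.} The number of points needed at one site has a lower bound that depends on the regressors alone (Proposition 3.2). We construct large samples for which it is of order $n$, although $s$ is of order $n/p$ (Proposition 4.1).
\item[(ii)] \emph{Two sites always suffice, with $2s$ points} (Proposition 3.1). Hence the maximum depth does determine the ABP up to a factor $2$ and the RBP up to a factor $4$, in every dimension.
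\item[(iii)] \emph{The factor $2$ cannot be lowered by adding remote outliers, however they are arranged.} In high dimension there are samples that need nearly $2s$ added points if these are remote or occupy two sites, while about $s$ suitably spread points suffice. At other samples, about $s/2$ replacements suffice (Proposition 4.2).
\end{itemize}

We work with the linear model
\[
y=(1,x\T)\beta+e,\qquad x\in\R^{p-1},\quad \beta\in\R^p,\quad p\ge2 .
\]
Section 2 fixes the definitions. Section 3 gives the bounds that hold at every sample. Section 4 constructs the examples, and Section 5 has concluding remarks. The longer proofs are in the Appendix. No result of Z20 is used in the proofs.

\section{Regression depth and breakdown numbers}

\subsection{Regression depth}

For a point $z=(x,y)$ write $w=(1,x\T)\T$ and $r(\beta)=y-w\T\beta$. Given a fit $\beta$ and a direction $u\neq0$ in $\R^p$, we say that $(\beta,u)$ \emph{touches} $z$ if
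\[
r(\beta)\,w\T u\ge0 .
\]
The touched points are those met when the fit is tilted through $\beta+tu$, $0\le t\le\infty$, to a vertical position. Being untouched is an open condition in $(\beta,u,z)$, a fact we use repeatedly.

\head{Definition 2.1} [RH99]
Let $C(\beta,u;Z)$ be the number of points of a sample $Z$, counted with multiplicity, that $(\beta,u)$ touches. The \emph{regression depth} of $\beta$ and the \emph{maximum depth} are
\[
D(\beta;Z)=\min_{u\ne0}C(\beta,u;Z),\qquad k^*(Z)=\max_\beta D(\beta;Z).
\]
A maximizer is called a \emph{deepest fit}.
\medskip

This is the dual form of the definition, in which one counts the hyperplanes $\{r=0\}$ that a ray from $\beta$ meets or is parallel to; see ABET00 or Schnider and Sober\'on (2023).

The uncontaminated sample is $Z^n=\{z_1,\dots,z_n\}$, $n\ge p$. It is \emph{in general position} (IGP) if any $p$ of $w_1,\dots,w_n$ are linearly independent and no fit has more than $p$ zero residuals. Samples from a density are almost surely IGP. We write $k^*=k^*(Z^n)$ and $s=k^*-p+1\ge1$.

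\subsection{Breakdown numbers}

Following Donoho and Huber (1983), an \emph{$m$-contaminated sample} is obtained from $Z^n$ by adding $m$ points, or by replacing $m$ points. The distinct values of the new points are their \emph{sites}. A sequence of $m$-contaminated samples \emph{causes breakdown} if one can choose a deepest fit of each so that their norms tend to infinity.

\head{Definition 2.2}
$A$ and $R$ are the least $m$ for which breakdown can be caused by addition and by replacement, respectively, so that
\[
\mathrm{ABP}=A/(n+A),\qquad \mathrm{RBP}=R/n .
\]
$A_q$ and $R_q$ are the same numbers when each contaminated sample may use at most $q$ sites. $\Arem$ is the addition number for \emph{remote} contamination: any number of sites is allowed, but the minimum of $|y|/\|w\|$ over the sites must tend to infinity along the sequence.
\medskip

Remote contamination includes vertical outliers and leverage points of diverging slope.

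The estimator in Z20 is the average of the deepest fits, and the proof there passes to a deepest fit of largest norm, as our definition does. All our lower bounds hold for the average as well, because they confine every deepest fit to one ball. Part (C) of Proposition 3.1 gives an upper bound for the average.

\section{Finite sample bounds for the regression depth median}

\subsection{A preliminary lemma}

\head{Lemma 3.1} Let $Z^n$ be IGP.
\begin{itemize}
\item[(a)] For each $\gamma_0\in\R^p$, $C(\gamma_0+h,h;Z^n)\le p-1$ whenever $\|h\|$ is large enough.
\item[(b)] There is a ball $B$, depending only on $Z^n$, such that fits outside $B$ have depth at most $m+p-1$ in every $m$-contaminated sample. In particular, if such a sample has a fit of depth at least $m+p$, then all its deepest fits lie in $B$.
\end{itemize}

\head{Proof:} If $(\gamma_0+h,h)$ touches $z_i$, then $(r_i(\gamma_0)-w_i\T h)\,w_i\T h\ge0$, so $|w_i\T h|\le|r_i(\gamma_0)|$. Any $p$ of these inequalities bound $\|h\|$. This gives (a), and (b) follows with $\gamma_0=0$. \pend

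In the sequel $L=\{\beta_0+\tau v_0:\tau\in\R\}$ is the line of fits through $z_1,\dots,z_{p-1}$.

\subsection{Contamination at two sites}

\head{Proposition 3.1} Let $Z^n$ be IGP. Then
\begin{itemize}
\item[(A)] $s\le A\le A_2\le 2s$ and $A\le \Arem\le 2s$;
\item[(B)] $s/2\le R\le R_2\le 2s$;
\item[(C)] by adding $2s+2$ points at two sites, the deepest fit can be made unique and arbitrarily large. The same holds for replacement if $2s+2\le n-p+1$.
\end{itemize}

\head{Proof:} The lower bounds follow by the standard argument (VRHS02, M02, Z20). A deepest fit of $Z^n$ has depth at least $k^*$ after an addition, and at least $k^*-m$ after $m$ replacements. These are at least $m+p$ when $m<s$ and $2m<s$, respectively, and Lemma 3.1(b) applies.

For the upper bounds we place one site far above the data and one far below, both on the same steep fit. Choose $w_0$ in the affine hull of $w_1,\dots,w_{p-1}$. Its first coordinate is $1$ and $w_0\T v_0=0$, so $v_0$ has a nonzero coordinate other than the first. Hence there is a vector $g$ with first coordinate $0$ and $g\T v_0=1$. For $t>0$ put $\beta_t=\beta_0+t^2v_0$ and define two sites by
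\[
w^\pm=w_0\pm g/t,\qquad y^\pm=(w^\pm)\T\beta_t .
\]
Their residuals are
\begin{equation}\label{rpm}
r^\pm(\beta)=\pm t-(w^\pm)\T(\beta-\beta_0),
\end{equation}
so they are remote as $t\to\infty$. Let $Y_t$ have $\mu$ points at each site. Counting zero residuals gives
\begin{equation}\label{far}
D(\beta_t;Z^n+Y_t)\ge 2\mu+p-1 .
\end{equation}

Pick one direction in each open cell cut out by the hyperplanes $w_0^\perp,w_1^\perp,\dots,w_n^\perp$. For every $\beta$, one of these finitely many directions attains $D(\beta;Z^n)$. For large $t$, each such direction $u$ gives $(w^+)\T u$ and $(w^-)\T u$ the same nonzero sign. It therefore touches only one of two sites with opposite residual signs. Thus, for large $t$ and all $\beta$,
\begin{equation}\label{half}
r^+(\beta)\,r^-(\beta)<0\quad\Longrightarrow\quad D(\beta;Z^n+Y_t)\le k^*+\mu .
\end{equation}
By (\ref{rpm}) this applies throughout $B$ when $t$ is large.

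Take $\mu=s$. Then $k^*+\mu=2\mu+p-1$, so (\ref{far}), (\ref{half}) and Lemma 3.1(b) show that $\beta_t$ is a deepest fit. This proves (A).

If $2s\le n-p+1$, delete $2s$ original points other than $z_1,\dots,z_{p-1}$. No depth increases and (\ref{far}) persists, so $R_2\le2s$. Otherwise replace $z_p,\dots,z_n$ by copies of $z_1$. Every fit in $L$ is then deepest, so $R_2\le n-p+1<2s$. This proves (B). For (C), see the Appendix. \pend

\subsection{Contamination at one site}

A single site is governed by a second quantity besides the depth. Put
\begin{equation}\label{Theta}
\Delta(v,u)=\#\{i:(w_i\T v)(w_i\T u)\le0\},\qquad
\Theta=\min_{a\ne0}\ \max_{v\ne0}\ \min_{u\ne0,\ a\T u\le0}\Delta(v,u).
\end{equation}
One may think of $v$ as a very steep fit and of $\Delta(v,u)$ as the number of points it touches when tilted along $u$. The constraint $a\T u\le 0$ describes the tilts that avoid a given site. The responses do not enter $\Theta$.

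\head{Proposition 3.2} Let $Z^n$ be IGP. Then
\begin{itemize}
\item[(A)] $A_1>\Theta-p^2-p$ and $R_1>(\Theta-p^2-p)/2$;
\item[(B)] $A_1$ and $R_1$ are at most $\min\{s+\Theta,\ \lfloor (n-p)/2\rfloor+1\}$.
\end{itemize}

\head{Proof:} See the Appendix. \pend

\head{Remarks 3.1}
\begin{itemize}
\item[(1)] Since also $A_1\ge s$, the number $A_1$ equals $s+\Theta$ up to a factor $2$ and an additive term $O(p^2)$. By Proposition 3.1, the term $\Theta$ disappears once a second site is allowed.
\item[(2)] Suppose the $x_i$ are sampled from the standard spherical Cauchy law. Then $\Delta(v,u)/n$ converges uniformly to $\angle(v,u)/\pi$, and $\Theta/n\to1/2$ almost surely. So $A_1/(n+A_1)\to1/3$ for \emph{any} responses that leave the sample IGP.
\end{itemize}

\section{Sharpness of the bounds}

To separate one site from two, we need data with a large $\Theta$ at which every fit has small depth.

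\subsection{A family of distributions of small depth}

Fix an integer $K$ with $1\le K\le p$. Choose integers $N_1,\dots,N_K\ge\lfloor p/K\rfloor+1$ with $\sum_j(N_j-1)=p$. We use vectors $b=(b_{ji})\in\R^{p+K}$ made of $K$ \emph{blocks}, where $1\le j\le K$ and $i$ runs through the integers modulo $N_j$.

Let $V_j$ be the space of vectors supported on block $j$ with coordinate sum zero, and let $V=V_1\oplus\dots\oplus V_K$. Identify $V$ with $\R^p$ through an orthonormal basis $e_1,\dots,e_p$ with $e_1\in V_1$ and $e_p\in V_K$. Let $o$ be the vector with $o_{ji}=1/N_j$. It is orthogonal to $V$, and $o+V$ is the set of vectors whose blocks all sum to one.

A vector $G\in\R^{p+K}$ with $\ip{G}{e_1}\ne0$ determines a data point by
\[
w=\frac{(\ip{G}{e_1},\dots,\ip{G}{e_p})\T}{\ip{G}{e_1}},\qquad y=-\frac{\ip{G}{o}}{\ip{G}{e_1}} .
\]
This point is touched by $(\beta,u)$ if and only if
\begin{equation}\label{touchG}
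\ip{G}{o+\beta}\,\ip{G}{u}\le0 .
\end{equation}

Now fix $\delta\in(0,1)$ and put $\eta=\delta^{p+1}$. Draw a block $J$ uniformly, and then an index $I$ uniformly modulo $N_J$. Set
\begin{equation}\label{weights}
G_{ji}=\lambda_{ji}\,\xi_{ji},\qquad
\lambda_{J,I+l}=\delta^{\,l}\ \ (0\le l<N_J),\qquad \lambda_{ji}=\eta\ \ (j\ne J).
\end{equation}
The $\xi_{ji}$ are independent of each other and of $(J,I)$. They are all standard Cauchy (the \emph{Cauchy model}) or all standard normal (the \emph{normal model}).

Let $P_0$ be the law of the resulting data point. It has a positive density on $\R^p$, since $(\ip{G}{e_1},\dots,\ip{G}{e_p},\ip{G}{o})$ has one on $\R^{p+1}$. Let $Q$ be the law obtained in the same way with $J=1$ and with $\eta$ replaced by $0$. For a law $P$, let $c_P(\beta,u)$ be the probability of being touched by $(\beta,u)$.

The weights within a block imitate Condorcet's voting cycle: each coordinate outweighs the next one for all but a fraction $1/N_j$ of the points of block $j$. This will make the depth small. The tiny weights $\eta$ do not disturb that effect. They do, however, decide the sign of $\ip{G}{v}$ whenever $v$ vanishes on block $J$, and this will make $\Theta$ large.

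Given $(J,I)$, the variable $\ip{G}{b}$ is distributed as $\omega\xi$, where $\xi$ is one of the $\xi_{ji}$. Its \emph{scale} $\omega$ is the $\ell_1$ norm of $(\lambda_{ji}b_{ji})$ in the Cauchy model and the $\ell_2$ norm in the normal model. In both models $\Pr(|\xi|\le x)\le x$ and $\Pr(|\xi|\ge1/x)\le x$ for $x>0$. So two such variables $X,X'$ with positive scales $\omega,\omega'$, dependent or not, satisfy
\begin{equation}\label{scales}
\Pr(|X|\le|X'|)\le\Pr\big(|X|\le\sqrt{\omega\omega'}\big)+\Pr\big(|X'|\ge\sqrt{\omega\omega'}\big)\le2\sqrt{\omega'/\omega}.
\end{equation}

\head{Lemma 4.1} In either model, every fit $\beta$ has a direction $u(\beta)\neq0$ with $\|\beta-u(\beta)\|\le\sqrt K$ and
\[
\max\{c_{P_0}(\beta,u(\beta)),\ c_Q(\beta,u(\beta))\}\le\kappa:=\frac1{\lfloor p/K\rfloor+1}+2\sqrt{K(p+1)\delta}.
\]

\head{Proof:} Put $b=o+\beta$. Each block sums to one, so it has an index $i_j$ with $b_{j,i_j}\ge1/N_j\ge1/(p+1)$. Let $\rho$ have ones at the $K$ positions $(j,i_j+1)$ and zeros elsewhere, and set $u(\beta)=b-\rho\in V$. This vector is nonzero at $(j,i_j)$, and $\|\beta-u(\beta)\|=\|\rho-o\|\le\sqrt K$.

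By (\ref{touchG}), a touched point satisfies $|\ip{G}{b}|\le|\ip{G}{\rho}|$. The event $I=i_J+1$ has probability at most $1/(\lfloor p/K\rfloor+1)$. Condition on $(J,I)$ outside this event and write $\lambda=\lambda_{J,i_J}$. Then $\lambda_{J,i_J+1}=\delta\lambda$, and all weights in the other blocks are at most $\delta\lambda$. Hence $\ip{G}{\rho}$ has scale at most $K\delta\lambda$, whereas $\ip{G}{b}$ has scale at least $\lambda/(p+1)$. Apply (\ref{scales}). \pend

From now on $\delta$ is so small that
\begin{equation}\label{kappa}
\kappa<K/p .
\end{equation}

The sets of points counted by $C$ and by $\Delta$ are nonnegativity sets of quadratic polynomials in $(x,y)$, so they form a Vapnik--Chervonenkis class. Their empirical frequencies therefore converge almost surely to their probabilities, uniformly in $\beta$, $u$ and $v$ (Vapnik and Chervonenkis, 1971). We call this the \emph{uniform law}. Under $P_0$, the limit of $\Delta(v,u)/n$ is
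\[
d(v,u)=\Pr\big(\ip{G}{v}\ip{G}{u}\le0\big).
\]

\subsection{The gap between one site and two}

\head{Lemma 4.2} In the Cauchy model, for every nonzero $a\in V$ there is a nonzero $v\in V$ such that $d(v,u)\ge(1-1/K)/4$ for all nonzero $u\in V$ with $\ip{a}{u}\le0$.

\head{Proof:} Choose $j,i,i'$ to maximize $a_{ji}-a_{ji'}$. The maximum is positive, and we scale $a$ to make it $2$. Let $v$ equal $1$ at $(j,i)$, $-1$ at $(j,i')$ and $0$ elsewhere.

Subtracting from each block of $a$ its midrange does not change $\ip{a}{u}$ for $u\in V$. Afterwards $a_{ji}=1$, $a_{ji'}=-1$, and all entries lie in $[-1,1]$. Write $\alpha_1=u_{ji}$ and $\alpha_2=-u_{ji'}$, and let $S$ be the sum of the absolute values of the other coordinates of $u$. Then $\ip{a}{u}\le0$ implies
\[
\alpha_1+\alpha_2\le S .
\]
If $S=0$, then $u$ is a negative multiple of $v$ and $d(v,u)=1$. So assume $S>0$.

Condition on $(J,I)$ with $J\ne j$. All weights are at least $\eta$, and those of block $j$ equal $\eta$. Thus there are independent standard Cauchy variables $\xi_1,\xi_2,\xi_3$ and a number $S'\ge S$ with
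\[
\ip{G}{v}=\eta(\xi_1+\xi_2),\qquad \ip{G}{u}=\eta(\alpha_1\xi_1+\alpha_2\xi_2+S'\xi_3).
\]
Put $M=(\xi_1+\xi_2)/2$ and $H=(\alpha_1-\alpha_2)(\xi_1-\xi_2)/(2S')$. By symmetry we may condition on $M>0$. Then $\ip{G}{v}>0$ and $\ip{G}{u}\le\eta S'(M+H+\xi_3)$.

Given $M$, the variable $H+\xi_3$ is symmetric, because interchanging $\xi_1$ and $\xi_2$ fixes $M$ and negates $H$. Therefore
\[
\Pr(\ip{G}{u}\le0\mid M)\ \ge\ \tfrac12\Pr(|H+\xi_3|\ge M\mid M)\ \ge\ \tfrac12\Pr(|\xi_3|\ge M\mid M).
\]
The last step holds since $\xi_3$ is independent of $(M,H)$ and has a symmetric unimodal density. Finally, $|M|$ and $|\xi_3|$ are independent and identically distributed, so the right-hand side averages to $1/4$. As $\Pr(J\ne j)=1-1/K$, the lemma follows. \pend

\head{Proposition 4.1} Let $2\le K\le p$. There is a distribution on $\R^p$ with a positive density whose independent samples $Z^n$ satisfy, almost surely,
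\[
\limsup_{n\to\infty}\frac{k^*}{n}<\frac Kp,\qquad
\limsup_{n\to\infty}\frac{\max\{A_2,R_2\}}{n}<\frac{2K}{p},
\]
and
\[
\liminf_{n\to\infty}\frac{A_1}{n}\ge\frac14\Big(1-\frac1K\Big),\qquad
\liminf_{n\to\infty}\frac{R_1}{n}\ge\frac18\Big(1-\frac1K\Big).
\]

\head{Proof:} Take $P_0$ in the Cauchy model. Lemma 4.1, (\ref{kappa}) and the uniform law bound $k^*$, and Proposition 3.1 then bounds $A_2$ and $R_2$. Lemma 4.2 and the uniform law give $\liminf\Theta/n\ge(1-1/K)/4$. Now apply Proposition 3.2(A). \pend

\head{Remarks 4.1}
\begin{itemize}
\item[(1)] Take $K=\lceil\sqrt p\,\rceil$. For large $n$, the ABP and the RBP are $O(p^{-1/2})$. By Proposition 3.1(C), this is true of the averaged estimator too. Their one-site versions $A_1/(n+A_1)$ and $R_1/n$ are at least $1/5-O(p^{-1/2})$ and $1/8-O(p^{-1/2})$.
\item[(2)] Take $K=2$. For large $n$ we get $A_1\ge ps/16\ge pA/32$ and $R_1\ge ps/32\ge pR/64$. The order $p$ cannot be exceeded. Indeed, (\ref{center}) and Proposition 3.2(B) give $\max\{A_1,R_1\}/s\le(p+1)/2+o(1)$ as $n\to\infty$, uniformly over IGP samples.
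\item[(3)] Part (ii)(b) of the proof in Z20 takes a sufficiently high site to lie outside the minimizing double wedges of all competing fits. However, such a wedge contains all points above the fit on one side of a vertical hyperplane, and that side varies with the fit. Proposition 4.1 shows that no other choice of a single site repairs the argument, even with $cs$ points for an absolute constant $c$.
\item[(4)] The equality $A=s$ cannot hold in general either, as is easily seen from (\ref{center}). Applied to the contaminated sample, (\ref{center}) and Lemma 3.1(b) give $A\ge n/p-p$. Lemma 4.1 with $K=1$ gives large samples with $s/n$ arbitrarily close to $1/(p+1)$.
\end{itemize}

\subsection{The constants in Proposition 3.1}

One might hope to approach $s$ by choosing the two sites more carefully, or by spreading the outliers over many remote sites. The next result excludes both.

\head{Proposition 4.2} For every $\varepsilon\in(0,1)$ there is a $p_0$ with the following property. For each $p\ge p_0$ there are distributions $P$ and $P'$ on $\R^p$, with positive densities, whose independent samples satisfy $s\le\varepsilon n$ and the following, almost surely for all large $n$.
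\begin{itemize}
\item[(A)] Under $P$,
\[
A\le(1+\varepsilon)s,\qquad \Arem\ge(2-\varepsilon)s,\qquad A_1\ge n/9,
\]
\[
A_q\ge\Big(\frac q{q-1}-\varepsilon\Big)s\quad\text{for all }q\ge2 .
\]
In particular, $A_2\ge(2-\varepsilon)s$.
\item[(B)] Under $P'$, $R\le(1/2+\varepsilon)s$.
\end{itemize}

\head{Proof:} See the Appendix. \pend

\head{Remarks 4.2}
\begin{itemize}
\item[(1)] Combined with Proposition 3.1, this gives, over all dimensions and all IGP samples,
\[
\inf\frac As=1,\qquad \inf\frac Rs=\frac12,\qquad
\sup\frac{A_2}{s}=\sup\frac{\Arem}{s}=\sup\frac{A_2}{A}=\sup\frac{\Arem}{A}=2 .
\]
\item[(2)] No fixed number of sites attains the ABP at all samples. The nearly optimal contamination in (A) is not remote: its points stay in a bounded set while the deepest fits diverge.
\item[(3)] By (B), the RBP can be about half of the ABP at the same sample.
\end{itemize}

\section{Concluding remarks}

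\noindent(I) \textbf{What the maximum depth determines.}
The link between depth and robustness put forward in Z20 holds up to constants that do not depend on $n$ or $p$. At every IGP sample,
\[
\frac{s}{n+s}\le\mathrm{ABP}\le\frac{2s}{n+2s},\qquad \frac{s}{2n}\le\mathrm{RBP}\le\frac{2s}{n}.
\]

\medskip\noindent(II) \textbf{Assessing robustness with point masses.}
Even an exhaustive search over point-mass contaminations can report a breakdown point of almost $20\%$ when the true value is arbitrarily small. Our examples have large dimension and are far from regression symmetry. They do not conflict with the value $1/3$ for addition at symmetric models.

\medskip\noindent(III) \textbf{Location counterpart and related results.}
Zhu, Jiao and Steinhardt (2020) showed that, in dimension at least three, the halfspace median can have breakdown point $1/4$ at a symmetric distribution when mass may be moved as well as added. That is half of the depth $1/2$, and Proposition 4.2(B) is a regression counterpart. Data sets of nearly minimal regression depth go back to RH99. The feature of (\ref{weights}) needed here is that it combines depth of order $n/p$ with $\Theta$ of order $n$.

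\medskip\noindent(IV) \textbf{What remains open.}
We have not determined the supremum of $A/s$ or of $R/s$ under unrestricted contamination; both are at most $2$. In particular, the inequality $R\le s$ of Z20 is refuted here only for contamination at one site. By Proposition 4.2(A), any proof that $A\le cs$ with an absolute constant $c<2$ must use more than two sites and must use points that are not remote. We also do not know whether the fraction $1/5$ in Remarks 4.1(1) can be raised. By Proposition 3.2(B) it cannot exceed $1/3$.

\section*{Appendix}

\subsection*{Proof of Proposition 3.1(C)}

Let $L'\ne L$ be the line of fits through some other $p-1$ data points, and let $v'$ be its direction. By general position, $v'$ is not orthogonal to all of $w_1,\dots,w_{p-1}$. So in the construction of Section 3.2 we may choose $w_0$ with $w_0\T v'\ne0$ for all of the finitely many $L'$.

Take $\mu=s+1$, so that $2\mu+p-1>k^*+\mu$. We claim that, for large $t$, no fit other than $\beta_t$ has depth at least $2\mu+p-1$ in $Z^n+Y_t$. Suppose that $\gamma_t\ne\beta_t$ does, along a sequence $t\to\infty$.

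By (\ref{half}), $r^+(\gamma_t)r^-(\gamma_t)\ge0$, and so $\|\gamma_t\|\to\infty$ by (\ref{rpm}). Also $\gamma_t\notin L$, because $r^\pm(\beta_0+\tau v_0)=\pm(t-\tau/t)$. Pass to a subsequence with $\gamma_t/\|\gamma_t\|\to v'$.

For large $t$, the original points touched by $(\gamma_t,v')$ are those with $w_i\T v'=0$, and there are at most $p-1$ of them. The assumed depth forces exactly $p-1$ of them, and forces both sites to be touched. Each of these $p-1$ points has zero residual, since otherwise a small change of $v'$ would lower the count.

Hence $\gamma_t=\gamma_0+\tau_tv'$ lies on a fixed line $L'\ne L$, with $\tau_t>0$. If $w_0\T v'>0$, then for large $t$ we have $(w^-)\T v'>0$ and
\[
r^-(\gamma_t)=-t+O(1)-\tau_t\,(w^-)\T v'<0 .
\]
So the lower site is not touched, a contradiction. If $w_0\T v'<0$, the same applies to the upper site. This proves the claim.

Deleting original points other than $z_1,\dots,z_{p-1}$ preserves both the claim and (\ref{far}), which gives the statement for replacement. \pend

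\subsection*{Proof of Proposition 3.2}

\head{Part (A).}
Let $Y$ consist of $m$ points at one site $(x,y)$. Let $Z'$ be what remains of $Z^n$ after deleting $m'$ points, where $m'=0$ or $m'=m$. Assume that
\begin{equation}\label{budget}
m+m'\le\Theta-p^2-p .
\end{equation}
By Lemma 3.1(b), it suffices to show that $k^*(Z'+Y)\ge m+p$. Suppose not.

Put $a=(1,x\T)\T$, and let $\gamma_0+a^\perp$ be the hyperplane of fits through the site. Each of these fits has depth at most $p-1$ in $Z'$. By (\ref{Theta}), there is a $v\ne0$ with
\begin{equation}\label{rigid}
\Delta(v,u)\ge\Theta\qquad\text{for all }u\ne0\text{ with }a\T u\le0 .
\end{equation}
Since $\Delta(v,v)\le p-1<\Theta$, we have $a\T v>0$.

\head{(i) Some fit through the site has nearly the residual signs of a steep fit along $v$ or $-v$.}
Like the proof of (\ref{center}) in ABET00, this step rests on Brouwer's theorem.

Call $u$ \emph{cheap at} $h\in a^\perp$ if $C(\gamma_0+h,u;Z')\le p-1$. Every $h$ has a cheap direction, and that direction stays cheap in a neighbourhood of $h$. By Lemma 3.1(a), $h$ itself is cheap at $h$ outside some closed ball. Cover this ball by finitely many bounded neighbourhoods of the above kind, add the complement of the ball, and take a subordinate partition of unity. We obtain a continuous map $\phi:a^\perp\to\R^p$ such that $\phi(h)$ is a convex combination of directions cheap at $h$, and $\phi(h)=h$ for large $\|h\|$.

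Let $\pi$ be the projection onto $a^\perp$ along $v$. The map $\pi\circ\phi$ is continuous and is the identity outside a bounded set. By Brouwer's theorem it has a zero $h$. Put $\gamma=\gamma_0+h$ and write $\phi(h)=cv$.

By Carath\'eodory's theorem, $cv$ is a convex combination of at most $p+1$ directions cheap at $h$. Together they touch at most $p^2-1$ points of $Z'$. Every other point of $Z'$ satisfies $c\,r_i(\gamma)\,w_i\T v<0$. Such a point exists, since $|Z'|\ge\Theta-m'\ge p^2$, and so $c\ne0$.

Replacing $(a,v)$ by $(-a,-v)$ preserves (\ref{rigid}), so we may assume $c>0$. A point with $r_i(\gamma)\,w_i\T v<0$ and $(w_i\T v)(w_i\T u)\le0$ is touched by $(\gamma,u)$. Hence (\ref{budget}) and (\ref{rigid}) give
\begin{equation}\label{down}
C(\gamma,u;Z')\ge\Theta-m'-(p^2-1)\ge m+p\qquad\text{for all }u\ne0\text{ with }a\T u\le0 .
\end{equation}

\head{(ii) Some fit through $p$ original points has depth at least $m+p$.}
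Let $F$ be the polyhedron of fits $\beta$ such that, for every $z_i\in Z'$, the residual $r_i(\beta)$ is zero or has the same sign as $r_i(\gamma)$. If $\beta\in F$, each point of $Z'$ touched by $(\gamma,u)$ is touched by $(\beta,u)$. Thus (\ref{down}) holds at every $\beta\in F$.

If $u\ne0$ is a recession direction of $F$, then $(\gamma,u)$ touches only those points of $Z'$ with $w_i\T u=0$. There are at most $p-1$ of these, so $a\T u>0$ by (\ref{down}). Consequently $F$ contains no line, and $a\T\beta$ attains its minimum over $F$ at a vertex $\beta'$. This vertex has $p$ zero residuals in $Z'$, and $a\T\beta'\le a\T\gamma$.

If $a\T u\le0$, then $(\beta',u)$ touches at least $m+p$ points by (\ref{down}). If $a\T u>0$, then at the site
\[
r(\beta')\,w\T u=\big(a\T(\gamma-\beta')\big)(a\T u)\ge0 .
\]
So $(\beta',u)$ touches the $m$ contaminating points, as well as the $p$ points with zero residual. Therefore $D(\beta';Z'+Y)\ge m+p$, a contradiction.

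\head{Part (B).}
Suppose that a vector $a\ne0$ and an integer $M$ have the following property: every $\beta$ has a direction $u\ne0$ with $a\T u\le0$ and $C(\beta,u;Z^n)\le M$. We show that $m=M-p+1$ points at one site cause breakdown.

By openness we may take $a\T u<0$. Finitely many such $u$ suffice, as there are finitely many patterns of residual signs. We may therefore perturb $a$ so that its first coordinate $a_1$ and $a\T v_0$ are nonzero.

Add $m$ points at $w=a/a_1$, $y=t/a_1$. For large $t$ and $\beta\in B$, none of the chosen directions touches this site. With Lemma 3.1(b), all fits then have depth at most $m+p-1$. The fit in $L$ through the site attains this depth and diverges as $t\to\infty$. The same works for replacement when $m\le n-p+1$, by keeping $z_1,\dots,z_{p-1}$.

It remains to supply $M$. First, as in DG92, take $u$ orthogonal to no $w_i$ and $a$ orthogonal to $u$. Since $C(\beta,u;Z^n)+C(\beta,-u;Z^n)\le n+p$, we may take $M=\lfloor(n+p)/2\rfloor$.

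Second, let $a$ attain the minimum in (\ref{Theta}). If $v$ attains $D(\beta;Z^n)$, then
\[
C(\beta,u;Z^n)\le C(\beta,v;Z^n)+\Delta(v,u)\le k^*+\Delta(v,u),
\]
so we may take $M=k^*+\Theta$. The smaller of the two resulting values of $m$ is the bound in (B), and it is at most $n-p+1$. \pend

\subsection*{Proof of Proposition 4.2}

Let $K\ge20$ be even, let $p\ge K^8$, and use the normal model. Put
\[
\sigma=K^2/p\le K^{-6},\qquad \tau=\min\{\sigma/K^2,\ K/p-\kappa\}>0 .
\]
Note that $K/p=\sigma/K\le K^{-7}$. We compare all breakdown numbers with $\sigma n$, and choose $K$ at the end.

\head{(i) Two properties of $d$.}
If $v\ne0$ vanishes on $l$ blocks, then
\begin{equation}\label{angle}
d(v,u)\ge\frac{l}{K\pi}\,\min\{\angle(v,u),\pi/2\}\qquad\text{for all }u\ne0 .
\end{equation}
To see this, condition on $(J,I)$ with $v$ vanishing on block $J$, and let $\Lambda$ be the diagonal matrix of weights. By rotation invariance of the normal law, the conditional probability is $\angle(\Lambda v,\Lambda u)/\pi$. We have $\Lambda v=\eta v$, $\ip{\Lambda v}{\Lambda u}=\eta^2\ip{v}{u}$ and $\|\Lambda u\|\ge\eta\|u\|$. Hence $\cos\angle(\Lambda v,\Lambda u)\le\max\{\cos\angle(v,u),0\}$, which gives (\ref{angle}).

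For $a\ne0$ in $V$, let $v(a)$ be the normalized projection of $a$ on the $K/2$ blocks where $a$ has the largest norms. Then $\angle(v(a),a)\le\pi/4$, and (\ref{angle}) yields
\begin{equation}\label{eighth}
d(v(a),u)\ge1/8\qquad\text{for all }u\ne0\text{ with }\ip{a}{u}\le0 .
\end{equation}

\head{(ii) The distribution $P$.}
For a unit vector $v\in V$, the scale of $\ip{G}{Tv}$ is at least $T\eta$, and that of $\ip{G}{o}$ is at most $K$. By (\ref{touchG}) and (\ref{scales}) we can fix $T\ge\sqrt K$ so large that
\begin{equation}\label{steep}
|c_{P_0}(Tv,u)-d(v,u)|\le\tau\qquad\text{for all unit $v$ and all $u\ne0$.}
\end{equation}

Let $\zeta$ be uniform on the unit sphere of $\R^p$, and let $U$ be independent and uniform on $[2T,3T]$. Let $P_1$ be the law of the data point $w=\zeta/\zeta_1$, $y=U/\zeta_1$. It has a density. This point is touched if and only if $(U-\zeta\T\beta)\,\zeta\T u\ge0$.

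If $\|\beta\|\le T$, then $c_{P_1}(\beta,u)=1/2$ for all $u$. For arbitrary $\beta$, the inequality $\zeta\T u(\beta)<0$ implies $\zeta\T\beta<\sqrt K<U$ by Lemma 4.1. Thus $c_{P_1}(\beta,u(\beta))\le1/2$.

Set $P=(1-2\sigma)P_0+2\sigma P_1$. By the uniform law, almost surely for all large $n$ we have $p\le\tau n$ and
\begin{align}
C(\beta,u(\beta);Z^n)&\le(1+1/K)\sigma n &&\text{for all }\beta,\label{P1}\\
C(\beta,u;Z^n)&\ge(\sigma-\tau)n &&\text{for }\|\beta\|\le T,\ u\ne0,\label{P2}\\
C(Tv,u;Z^n)&\ge\big(\sigma-2\tau+(1-2\sigma)d(v,u)\big)n &&\text{for }\|v\|=1,\ u\ne0.\label{P3}
\end{align}
In particular,
\begin{equation}\label{srange}
(1-1/K)\sigma n\le s\le(1+1/K)\sigma n .
\end{equation}

Call a site \emph{distant} if $|y|/\|w\|>T$, and let its \emph{normal} be $a=\operatorname{sign}(y)\,w/\|w\|$. For $\|\beta\|\le T$, a distant site is touched by $(\beta,u)$ exactly when $a\T u\ge0$. A site that is not distant lies on some fit $\beta$ with $\|\beta\|\le T$.

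\head{(iii) Contamination at $q$ sites.}
By (\ref{eighth}) and the uniform law, $\liminf\Theta/n\ge(1-2\sigma)/8>1/9$. Proposition 3.2(A) gives $A_1\ge n/9$ for large $n$.

Now let $q\ge2$, and add $m\le\frac q{q-1}(1-1/K)\sigma n$ points at no more than $q$ sites. Some site carries at least $m/q$ of them, and $m/q\le\sigma n\le(1-2\sigma)n/8$.

If this site is not distant, take a fit through it with $\|\beta\|\le T$ and use (\ref{P2}). If it is distant with normal $a$, take $\beta=Tv(a)$. Then use (\ref{P2}) when $a\T u\ge0$, and use (\ref{eighth}) and (\ref{P3}) when $a\T u<0$. In every case the depth of $\beta$ in the contaminated sample is at least
\[
(\sigma-2\tau)n+m/q\ \ge\ m+p ,
\]
because $(1-1/q)m\le(1-1/K)\sigma n\le(\sigma-3\tau)n$. By Lemma 3.1(b),
\begin{equation}\label{Aq}
A_q\ge\frac q{q-1}(1-1/K)\sigma n .
\end{equation}

\head{(iv) Remote contamination.}
Add $m\le(2-20/K)\sigma n$ distant points, with normals $a_1,\dots,a_m$. Put $\alpha=4K\sigma$, so that $\alpha\sqrt p\le4/K$.

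Draw a block $j$ uniformly. Then draw $v$ uniformly from the unit sphere of the orthogonal complement of $V_j$ in $V$. For each $l$, the projection of $a_l$ on this complement has norm at least $1/\sqrt2$ for all but at most one $j$. A coordinate of a uniform unit vector in dimension $p'$, $3\le p'\le p$, is symmetric with density at most $\sqrt{p/(2\pi)}$. Hence
\[
\Pr(a_l\T v\ge\alpha)\ge\Big(1-\frac1K\Big)\Big(\frac12-\alpha\sqrt p\Big)\ge\frac12-\frac5K .
\]
So there is a unit vector $v$, vanishing on a block, with $a_l\T v\ge\alpha$ for at least $(1/2-5/K)m$ indices $l$.

Consider the fit $Tv$ and a unit direction $u$. If $\angle(v,u)\le\alpha$, then $\|u-v\|\le\alpha$. All the contaminating points just counted are then touched, in addition to the original points counted in (\ref{P2}). If $\angle(v,u)>\alpha$, then (\ref{angle}) gives
\[
(1-2\sigma)\,d(v,u)\,n\ge(1-2\sigma)\frac{4\sigma}{\pi}\,n\ge\sigma n\ge m/2,
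\]
and we use (\ref{P3}). Thus the depth of $Tv$ in the contaminated sample is at least
\[
(\sigma-2\tau)n+(1/2-5/K)m\ \ge\ m+p ,
\]
because $(1/2+5/K)m\le(1-100/K^2)\sigma n\le(\sigma-3\tau)n$. Remote points are eventually distant, so Lemma 3.1(b) gives
\begin{equation}\label{Arem}
\Arem\ge(2-20/K)\sigma n .
\end{equation}

\head{(v) Unrestricted addition.}
By Lemma 4.1, (\ref{kappa}) and the uniform law for $Q$, for every large $m$ there is a sample $Y^\circ$ of size $m$ from $Q$ with
\begin{equation}\label{mimic}
C(\beta,u(\beta);Y^\circ)\le K^{-7}m\qquad\text{for all }\beta .
\end{equation}
The last regressor of each point of $Y^\circ$ is zero, since under $Q$ the vector $G$ is supported on block $1$, while $e_p\in V_K$. Obtain $Y_t$ from $Y^\circ$ by changing the last regressor of each point $(x,y)$ to $y/t$. All points of $Y_t$ lie on the fit $te_p$. For any fixed sample $Z'$ we claim that
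\begin{equation}\label{tilt}
k^*(Z'+Y^\circ)<m\quad\Longrightarrow\quad\text{all deepest fits of $Z'+Y_t$ diverge as $t\to\infty$.}
\end{equation}
Indeed, $te_p$ has depth at least $m$. On the other hand, $Y_t\to Y^\circ$ and being untouched is an open condition. So each $\beta$ has a neighbourhood on which the depth in $Z'+Y_t$ is less than $m$ for all large $t$. By compactness, the same holds on any bounded set.

Take $Z'=Z^n$ and $m=\lceil(1+2/K)\sigma n\rceil$. The bounds (\ref{P1}) and (\ref{mimic}) use the same direction $u(\beta)$, so
\[
k^*(Z^n+Y^\circ)\le(1+1/K)\sigma n+K^{-7}m<m .
\]
Therefore
\begin{equation}\label{Aup}
A\le\lceil(1+2/K)\sigma n\rceil .
\end{equation}

\head{(vi) Unrestricted replacement.}
Let $P_1'$ be $P_1$ conditioned on $\angle(\zeta,e_1)\le\pi/4$, and set $P'=(1-\sigma)P_0+\sigma P_1'$.

Consider the fit $Te_1$. If $\angle(u,e_1)\le\pi/4$, then $c_{P_1'}(Te_1,u)=1$. Otherwise $c_{P_0}(Te_1,u)\ge1/8-\tau$ by (\ref{angle}) and (\ref{steep}), since $e_1$ vanishes on $K-1$ blocks. In both cases $c_{P'}(Te_1,u)\ge\sigma$. Hence $s\ge(1-1/K)\sigma n$, almost surely for all large $n$.

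Label each observation by the mixture component it came from. Almost surely for all large $n$, the number from $P_1'$ lies between $(\sigma-\tau)n$ and $(\sigma+\tau)n$. Also, for every $\beta$, at most $\sigma n/K$ of those from $P_0$ are touched by $(\beta,u(\beta))$. In particular $s\le2\sigma n$.

Let $m=\lceil(1/2+1/K)\sigma n\rceil$, and form $Z'$ by deleting $m$ of the observations from $P_1'$. Then
\[
k^*(Z'+Y^\circ)\le\sigma n/K+(\sigma+\tau)n-m+K^{-7}m<m ,
\]
because $(2-K^{-7})(1/2+1/K)>1+1/K+1/K^2$. By (\ref{tilt}),
\begin{equation}\label{Rup}
R\le\lceil(1/2+1/K)\sigma n\rceil .
\end{equation}

Finally, choose $K$ large in terms of $\varepsilon$ and put $p_0=K^8$. Part (A) follows from (\ref{srange}), (\ref{Aq}), (\ref{Arem}), (\ref{Aup}) and the bound on $A_1$ in (iii). Part (B) follows from (\ref{Rup}) and the bounds on $s$ in (vi). \pend

\section*{References}
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=1pt}
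\small
\item Amenta, N., Bern, M., Eppstein, D. and Teng, S.-H. (2000). Regression depth and center points. \emph{Discrete Comput. Geom.} 23, 305--323.
\item Donoho, D. L. and Gasko, M. (1992). Breakdown properties of location estimates based on halfspace depth and projected outlyingness. \emph{Ann. Statist.} 20, 1803--1827.
\item Donoho, D. L. and Huber, P. J. (1983). The notion of breakdown point. In \emph{A Festschrift for Erich L. Lehmann}, 157--184. Wadsworth.
\item Liu, X., Zuo, Y. and Wang, Q. (2017). Finite sample breakdown point of Tukey's halfspace median. \emph{Sci. China Math.} 60, 861--874. arXiv:1604.07039.
\item Martin, R. D., Yohai, V. J. and Zamar, R. H. (1989). Min-max bias robust regression. \emph{Ann. Statist.} 17, 1608--1630.
\item Mizera, I. (2002). On depth and deep points: a calculus. \emph{Ann. Statist.} 30, 1681--1736.
\item Riani, M., Atkinson, A. C. and Perrotta, D. (2014). A parametric framework for the comparison of methods of very robust regression. \emph{Statist. Sci.} 29, 128--143. arXiv:1405.5040.
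\item Rousseeuw, P. J. and Hubert, M. (1999). Regression depth. \emph{J. Amer. Statist. Assoc.} 94, 388--402.
\item Schnider, P. and Sober\'on, P. (2023). Combinatorial depth measures for hyperplane arrangements. arXiv:2302.07768.
\item Van Aelst, S. and Rousseeuw, P. J. (2000). Robustness of deepest regression. \emph{J. Multivariate Anal.} 73, 82--106.
\item Van Aelst, S., Rousseeuw, P. J., Hubert, M. and Struyf, A. (2002). The deepest regression method. \emph{J. Multivariate Anal.} 81, 138--166.
\item Vapnik, V. N. and Chervonenkis, A. Ya. (1971). On the uniform convergence of relative frequencies of events to their probabilities. \emph{Theory Probab. Appl.} 16, 264--280.
\item Zhu, B., Jiao, J. and Steinhardt, J. (2020). When does the Tukey median work? arXiv:2001.07805.
\item Zuo, Y. (2020). Non-asymptotic robustness analysis of regression depth median. arXiv:2009.00646.
\end{list}

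\end{document}
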